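# Blind Projective Fusers and the $k$-Point Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's projective fuser attains the lower envelope of the error regressions of $N$ sensors, but it uses the unknown input to select a sensor. We ask what can be guaranteed, under quadratic cost, by a *blind* fuser that sees only the sensor outputs. Call a function $R$ a *$k$-point envelope* if any $k$ inputs share a sensor whose mean squared error is at most $R$ at each of them. The lower envelope is the case $k=1$, and in general no blind fuser comes within a finite factor of it. For $k\ge2$, we show that the best worst-case factor is $\Theta(N^{1/\lfloor k/2\rfloor})$. If the sensors are independent given the input, the factor is still $\Theta(N)$ for $k=2,3$, but falls to $(\log N)^{\Theta(1)}$ for $k=4,5$. Each further doubling of $k$ applies another logarithm to the upper bound, yet the factor is unbounded in $N$ for every fixed $k$. For independent sensors and $k\ge6$, our upper and lower bounds differ in the number of logarithms.

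## 1 Introduction

A system of $N\ge2$ sensors observes an unknown input $X\in\mathcal X\subseteq\mathbb R^d$. Sensor $S_i$ responds with $Y^{(i)}\in\mathbb R^d$, and $Y=(Y^{(1)},\dots,Y^{(N)})$ may have any conditional distribution with finite second moments. The sensors are *independent* if this distribution is a product for each input. We use the quadratic cost throughout. The *error regressions* of a sensor and of a Borel map $f:\mathbb R^{Nd}\to\mathbb R^d$ are

$$\mathcal E(x,S_i)=E\big[\|Y^{(i)}-x\|^2\,\big|\,X=x\big],\qquad \mathcal E(x,f)=E\big[\|f(Y)-x\|^2\,\big|\,X=x\big].$$

Rao [16] proposed to output, at each input $x$, the sensor that minimizes $\mathcal E(x,S_i)$. This *projective fuser* attains the lower envelope $\min_i\mathcal E(x,S_i)$. However, it has to know $x$, which is the quantity being estimated. We call a map $f$ as above a *blind* fuser, to stress that it receives only $Y$.

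Suppose that $R(x)$ is a desired error at $x$. If one sensor meets $R$ at all inputs, a blind fuser meets $R$ by copying that sensor. If each input merely has its own accurate sensor, Rao's rule meets $R$, but every blind fuser may fail (Example 2.1). This suggests the following question.

> If any $k$ inputs share an accurate sensor, how close to $R$ can a blind fuser come?

Let $\Lambda(N,k)$ be the best factor that can always be achieved, and let $\Lambda_{\rm ind}(N,k)$ be the best factor for independent sensors (Definition 2.1). Put $L_0(N)=N$ and $L_{j+1}(N)=\max\{1,\ln L_j(N)\}$. With $r=\lfloor k/2\rfloor$, we prove the following bounds, up to absolute constant factors.

| sensors | $k$ | lower bound | upper bound |
|---|---|---|---|
| arbitrary or independent | $1$ | $\infty$ | |
| arbitrary | $\ge2$ | $N^{1/r}$ | $N^{1/r}$ |
| independent | $2,3$ | $N$ | $N$ |
| independent | $4,5$ | $(L_1(N)/L_2(N))^{1/2}$ | $L_1(N)^2$ |
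| independent | $\ge6$ | $L_{r-1}(N)^{1/4}$ | $L_{\lfloor\log_2r\rfloor}(N)^6$ |

Thus independence gains only a constant for two or three points, while at four points it replaces $\sqrt N$ by a polylogarithm. A bounded factor requires $k=\Omega(\log N)$ for arbitrary sensors. For independent sensors, $k=2^{1+\log^*N}$ suffices and $k\ge2\log^*N-O(1)$ is necessary, where $\log^*N=\min\{j:L_j(N)=1\}$.

Our fusers always return one of the sensor outputs, and they need only the list of sets of sensors that can be the accurate set. The lower bounds hold for $d=1$ and for fusers that know all the distributions.

Earlier work matches a pointwise minimum of risks in specific models, such as affine estimators of a Gaussian mean [2]. De Oliveira, Ishii and Lin [4] study decisions from sources with known individual distributions and unknown correlation. Marzullo [12] fuses sensors of which a bounded number are faulty. Our condition on the sets of accurate sensors is the $Q^k$ condition on adversary structures [8, 13], and Section 2 is related to the load of quorum systems [14]. Mizrahi and Wattenhofer [13] prove communication lower bounds with structures on one and two copies of a projective space, close to the one in Theorem 2.1. To our knowledge, the effect of this condition on estimation error has not been determined.

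The independent case rests on spread distributions. Alweiss, Lovett, Wu and Zhang [1, Theorem 4.2] give a logarithmic bound on the spread of a pairwise intersecting family. We need an iterated-logarithmic bound for multiply intersecting families (Lemma 3.4). Pham's selector theorem [15] bounds the weight that a random set leaves uncovered, but our iteration requires the uncovered part to be spread as well. To obtain this, we combine Li's signed kernel [10, 5] with the maximum-entropy coupling idea of Hua, Song and Tudose [9].

Section 2 constructs the fusers and settles the case of arbitrary sensors. Section 3 treats independent sensors. Section 4 compares the fusers with linear and median fusers, and Section 5 selects a fuser from a sample.

## 2 Blind Projective Fusers

Write $[N]=\{1,\dots,N\}$. A family of sets is *$r$-wise intersecting* if any $r$ members, not necessarily distinct, have a common element.

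**Definition 2.1** A function $R:\mathcal X\to[0,\infty)$ is a *$k$-point envelope* if, for any $x_1,\dots,x_k\in\mathcal X$, there is an $i$ such that

$$\mathcal E(x_t,S_i)\le R(x_t),\qquad t=1,\dots,k.$$

The *price* $\Lambda(N,k)$ is the infimum of the numbers $\Lambda$ with the following property: for every system of $N$ sensors and every $k$-point envelope $R$, some blind fuser satisfies $\mathcal E(x,f)\le\Lambda R(x)$ for all $x$. Restricting to independent sensors defines $\Lambda_{\rm ind}(N,k)\le\Lambda(N,k)$. $\square$

The smallest 1-point envelope is the lower envelope.

**Example 2.1:** Let $\mathcal X=\{0,1\}$. Let $S_1$ always output $0$, and let the other sensors always output $1$. The lower envelope is zero. A blind fuser is constant on this system, so its error is at least $1/4$ at one of the inputs. Hence $\Lambda_{\rm ind}(N,1)=\infty$.

If instead all sensors output $1/2$, then $R=1/4$ is a $k$-point envelope for every $k$. Hence $\Lambda_{\rm ind}(N,k)\ge1$. $\square$

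Given a $k$-point envelope $R$ with $k\ge2$, put

$$G(x)=\{i:\mathcal E(x,S_i)\le R(x)\},\quad \mathcal G=\{G(x):x\in\mathcal X\},\quad \mathcal T=\{G\cap G':G,G'\in\mathcal G\}.$$

Then $\mathcal G$ is $k$-wise intersecting, so $\mathcal T$ is $\lfloor k/2\rfloor$-wise intersecting.

**Definition 2.2** A *test* for $\mathcal G$ is a family $\mathcal H$ of nonempty subsets of $[N]$, called *heavy* sets, with two properties:

1. Every superset of a heavy set is heavy.
2. If $D\cup D'$ contains a member of $\mathcal T$, then $D$ or $D'$ is heavy.

For outputs $y$, a set $G\in\mathcal G$ and a point $z\in\mathbb R^d$, let

$$h_G(z)=\min\big\{s\ge0:\{i\in G:\|y^{(i)}-z\|>s\}\text{ is not heavy}\big\}.$$

The *blind projective fuser* $f_{\mathcal G,\mathcal H}$ minimizes $h_G(y^{(j)})$ over $(G,j)\in\mathcal G\times[N]$, breaking ties in a fixed order, and outputs the selected $y^{(j)}$. $\square$

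**Lemma 2.1** *Fix $x$, and let $D_t=\{i\in G(x):\|Y^{(i)}-x\|^2>t\}$. Then*

$$\mathcal E(x,f_{\mathcal G,\mathcal H})\le9\int_0^\infty P(D_t\in\mathcal H\mid X=x)\,dt.$$

**Proof:** Two sets that are not heavy cannot cover $G\cap G'$. So for any $G,G',z,z'$ there is an $i$ with

$$\|y^{(i)}-z\|\le h_G(z),\qquad\|y^{(i)}-z'\|\le h_{G'}(z').\tag{1}$$

Put $h=h_{G(x)}(x)$. By (1), some output lies within $h$ of $x$. The function $h_{G(x)}$ is 1-Lipschitz, so the minimum in Definition 2.2 is at most $2h$. Applying (1) to $(G(x),x)$ and to the selected set and output gives $\|f_{\mathcal G,\mathcal H}(y)-x\|\le3h$. Finally, $h^2>t$ exactly when $D_t$ is heavy. $\square$

All our remaining lower bounds come from one construction. Fix $\epsilon\in(0,1]$ and a family $\mathcal A$ of subsets of $[n]$. A distribution on $\{0,1\}^n$ is *planted* if, for some $A\in\mathcal A$, each bit in $A$ equals 1 with probability at least $1-\epsilon$. It is *sparse* if every bit equals 1 with probability at most $\epsilon$.

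**Lemma 2.2** *Let $\mathcal A$ be $r$-wise intersecting, with $r\ge1$. Let $\bar P$ be a mixture of planted distributions $P_1,\dots,P_M$, and let $P_0$ be sparse with $P_0\ge\beta\bar P$. Then*

$$\Lambda(N,k)\ge\frac{\beta}{4\epsilon}\qquad\text{for }N\ge2n,\quad k\le2r+1.$$

*If $P_0,\dots,P_M$ are product distributions, the same bound holds for $\Lambda_{\rm ind}(N,k)$.*

**Proof:** For $\eta>0$, take the inputs $1+m\eta$ and $-m\eta$, where $m\in[M]$. Two groups of $n$ sensors output $(b_1,\dots,b_n)$ and $(1-b'_1,\dots,1-b'_n)$, where

$$(b,b')\sim P_m\otimes P_0\ \text{ at input }1+m\eta,\qquad(b,b')\sim P_0\otimes P_m\ \text{ at input }-m\eta.$$

Any further sensors are constant. The sensors are independent if all the $P_m$ are products.

Let $A_m$ be the set planted in $P_m$, and put $R=\epsilon(1+M\eta)^2+(M\eta)^2$. At $1+m\eta$, the error is at most $R$ for the sensors $A_m$ of the first group and for the whole second group. At $-m\eta$, the two groups exchange roles. Among $2r+1$ inputs, one of the two kinds occurs at most $r$ times. A common element of the corresponding sets $A_m$ gives a sensor that is accurate at all $2r+1$ inputs. So $R$ is a $(2r+1)$-point envelope.

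Let $f$ be a blind fuser, and let $g$ be $f$ clipped to $[0,1]$. Its squared error is at least $(1-g)^2$ at inputs of the first kind, and at least $g^2$ at inputs of the second kind. Averaging over $m$ with the mixture weights gives the laws $\bar P\otimes P_0$ and $P_0\otimes\bar P$. Both dominate $\beta\,\bar P\otimes\bar P$. Therefore

$$2\max_x\mathcal E(x,f)\ge\beta\int\big[(1-g)^2+g^2\big]\,d(\bar P\otimes\bar P)\ge\frac\beta2.$$

Letting $\eta\to0$ proves the lemma. $\square$

**Theorem 2.1** *For $N,k\ge2$ and $r=\lfloor k/2\rfloor$,*

$$\tfrac1{32}N^{1/r}\le\Lambda(N,k)\le18N^{1/r}.$$

*The upper bound is attained by a blind projective fuser.*

**Proof:** There is a nonempty $B\subseteq[N]$ such that $|B\cap T|\ge N^{-1/r}|B|$ for all $T\in\mathcal T$. Otherwise, starting from $[N]$ and intersecting successively with at most $r$ members of $\mathcal T$, we could reach a set of size less than 1. This is impossible because $\mathcal T$ is $r$-wise intersecting.

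Call $D$ heavy if $|D\cap B|\ge\frac12N^{-1/r}|B|$. This is a test. By Markov's inequality,

$$\int_0^\infty P(D_t\in\mathcal H\mid X=x)\,dt\le\frac{2N^{1/r}}{|B|}\sum_{i\in B\cap G(x)}\mathcal E(x,S_i)\le2N^{1/r}R(x).$$

Lemma 2.1 gives the upper bound.

For the lower bound, put $v=(N/4)^{1/r}\ge N^{1/r}/4$. If $v<2$, the bound $\Lambda\ge1$ suffices. Otherwise Bertrand's postulate gives a prime $p\in(v/2,v]$. The $r$-dimensional projective space over $\mathbb F_p$ has $n\le2p^r\le N/2$ points, and its hyperplanes are $r$-wise intersecting. A uniformly random hyperplane contains a given point with probability less than $1/p$.

Let the $P_m$ be the point masses at the indicators of the hyperplanes, and let $P_0=\bar P$ be their uniform mixture. Lemma 2.2 with $\epsilon=1/p$ and $\beta=1$ gives $\Lambda\ge p/4\ge N^{1/r}/32$. $\square$

## 3 Independent Sensors

In the last construction, all the sensors of a hyperplane fail together. We now exclude such correlated errors.

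**Theorem 3.1** *Let $N\ge2$.*

*(i) For $k=2,3$, we have $N/33\le\Lambda_{\rm ind}(N,k)\le18N$.*

*(ii) There is an absolute constant $C_0$ such that, for $k\ge4$, $r=\lfloor k/2\rfloor$ and $j=\lfloor\log_2r\rfloor$,*

$$\tfrac1{12}L_{r-1}(N)^{1/4}\le\Lambda_{\rm ind}(N,k)\le C_0L_j(N)^6.$$

*(iii) For $k=4,5$, the price $\Lambda_{\rm ind}(N,k)$ is $\Omega\big(\sqrt{\ln N/\ln\ln N}\,\big)$ and $O(\ln^2N)$ as $N\to\infty$.*

*The upper bounds are attained by blind projective fusers.*

The proof occupies this section. A random set $T\subseteq[N]$ is *$q$-spread* if $P(Q\subseteq T)\le q^{|Q|}$ for every $Q$. A family is *$q$-spread* if it supports such a random set. A *$p$-random* set contains each element independently with probability $p$.

### 3.1 Tests for Families That Are Not Spread

The next proof uses the duality between spread distributions and fractional covers [6], and a halving step that also appears in [1, Theorem 4.3].

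**Lemma 3.1** *Suppose that the sensors are independent and that $\mathcal T$ is not $q$-spread, where $0<q\le1$. Then some test $\mathcal H$ satisfies $\mathcal E(x,f_{\mathcal G,\mathcal H})\le72R(x)/q^2$ for all $x$.*

**Proof:** Every distribution on $\mathcal T$ has $\max_{Q\ne\emptyset}q^{-|Q|}P(Q\subseteq T)>1$. By the minimax theorem, there is a probability vector $(a_Q)_{Q\ne\emptyset}$ such that

$$\sum_{\emptyset\ne Q\subseteq T}a_Qq^{-|Q|}\ge1\qquad\text{for all }T\in\mathcal T.$$

Call $D$ heavy if

$$\sum_{Q\ne\emptyset}a_Qq^{-|Q|}\,\mathbf 1\big[|Q\cap D|\ge|Q|/2\big]\ge\tfrac12.$$

This is a test, because each $Q\subseteq D\cup D'$ has at least half its elements in $D$ or in $D'$.

Condition on $X=x$, and put $\xi=q^2/4$ and $t_0=R(x)/\xi$. For every $i$ we have $\int_0^\infty P(i\in D_t)\,dt\le R(x)$, and $P(i\in D_t)\le\xi$ for $t>t_0$. By independence, every nonempty set $H$ satisfies

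$$\int_{t_0}^\infty P(H\subseteq D_t)\,dt\le\xi^{|H|-1}R(x)=\xi^{|H|}t_0.$$

A nonempty $Q$ has at most $2^{|Q|-1}$ subsets of size $\lceil|Q|/2\rceil$. Markov's inequality and a union bound now give

$$\int_{t_0}^\infty P(D_t\in\mathcal H)\,dt\le2\sum_{Q\ne\emptyset}a_Qq^{-|Q|}\,2^{|Q|-1}\xi^{|Q|/2}\,t_0=t_0.$$

The integral over $[0,t_0]$ is also at most $t_0$. Lemma 2.1 bounds the error by $18t_0=72R(x)/q^2$. $\square$

### 3.2 Spread of Intersections

Two independent $q$-spread sets have a $q^2$-spread intersection. We show that a suitable coupling replaces $q^2$ by $\exp(-cq^{-1/3})$ when $q$ is small.

The first step is a form of the thinning theorem that Fang and Wang [5] obtained by the method of Li [10]. We include a proof by that method.

**Lemma 3.2** *Let $T$ be $q$-spread, and let $p,\gamma\in(0,1)$ satisfy $p\gamma\ge q$. Then $T$ can be coupled with a $p$-random set $W$ and a $\gamma$-random set $B$ so that $B$ is independent of $T$ and $T\subseteq W\cup B$.*

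**Proof:** We must couple the pair $(T,B)$ with $W$. Let $\phi_T(B)$ and $\psi(W)$ be indicator functions whose product vanishes whenever $T\subseteq W\cup B$. Let $\alpha$ and $\alpha'$ be their means. By the weighted form of Hall's theorem, it suffices to prove $\alpha+\alpha'\le1$. We may assume $\alpha\alpha'>0$.

Take $T,B,W$ independent, and let $b,w$ be the indicator vectors of $B,W$. Then

$$E\Big[\phi_T(B)\,\psi(W)\prod_{i\in T}\Big(1-\frac{(b_i-\gamma)(w_i-p)}{\gamma p}\Big)\Big]=0,$$

since the last product vanishes unless $T\subseteq W\cup B$. Expand $\phi_T$ and $\psi$ in the orthonormal bases formed by products of standardized bits. With $\rho^2=(1-\gamma)(1-p)/(\gamma p)\le1/q$, the identity becomes

$$E\sum_{Q\subseteq T}(-\rho)^{|Q|}\hat\phi_T(Q)\hat\psi(Q)=0.$$

The term $Q=\emptyset$ contributes $\alpha\alpha'$. The Cauchy–Schwarz inequality, the spread condition and Parseval's identity give

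$$(\alpha\alpha')^2\le\Big(E\sum_{Q\ne\emptyset}\hat\phi_T(Q)^2\Big)\Big(\sum_{Q\ne\emptyset}P(Q\subseteq T)\rho^{2|Q|}\hat\psi(Q)^2\Big)\le\alpha(1-\alpha)\,\alpha'(1-\alpha').$$

Hence $\alpha\alpha'\le(1-\alpha)(1-\alpha')$, which is $\alpha+\alpha'\le1$. $\square$

We next pass to a coupling with log-concave conditional densities, following the variational argument of [9, Proposition 3.3]. Tail bounds then come from the Prékopa–Leindler inequality, an approach used in [3]. That inequality [7] states that nonnegative integrable functions with

$$g\big((1-\lambda)u+\lambda v\big)\ge g_0(u)^{1-\lambda}g_1(v)^\lambda\qquad\text{for all }u,v\in\mathbb R^N$$

satisfy $\int g\ge(\int g_0)^{1-\lambda}(\int g_1)^\lambda$, where $0<\lambda<1$. We use a reference density that vanishes linearly at zero, because this gains a separate factor from each coordinate that moves far from zero.

**Lemma 3.3** *Let $T$ be $q$-spread, and suppose that $\sigma=3q^{1/3}\le2^{-11}$. Let $U_1,\dots,U_N$ be independent with density $2u$ on $(0,1)$. Then $T$ and $U$ can be coupled so that*

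$$J=\{i\in T:U_i\ge1/2\}$$

*is $\delta$-spread, where $\delta=2^{-1/(512\sigma)}$.*

**Proof:** Apply Lemma 3.2 with $p=q^{2/3}$ and $\gamma=q^{1/3}$, and realize $W$ as $\{i:U_i\le q^{1/3}\}$. For $i\in T$ we have $U_i\le q^{1/3}+\mathbf 1[i\in B]$. This first coupling therefore satisfies

$$E[U_i\mid T]\le2\sigma/3\qquad\text{for }i\in T.\tag{2}$$

Let $\nu$ be the law of $T$, and let $A$ range over its support. For $c_A\in\mathbb R$ and $\theta_{A,i}\ge0$, $i\in A$, define

$$\ell_A(u)=c_A+\sum_{i\in A}\theta_{A,i}(\sigma-u_i),\qquad F(c,\theta)=E\ln\sum_Ae^{\ell_A(U)}-\sum_A\nu(A)c_A.$$

The function $F$ is smooth, and it is unchanged when a constant is added to all the $c_A$. Normalize so that $\sum_A\nu(A)c_A=0$. Keeping only the term $A=T$ in the first coupling and using (2), we get

$$F\ge\frac\sigma3\sum_A\nu(A)\sum_{i\in A}\theta_{A,i}.$$

Also $F\ge c_A-\sum_i\theta_{A,i}$ for every $A$. Together with the normalization, these bounds make the sublevel sets of $F$ compact. So $F$ has a global minimizer.

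At a minimizer, put $\pi_A=e^{\ell_A}/\sum_{A'}e^{\ell_{A'}}$. The first-order conditions are

$$E\,\pi_A(U)=\nu(A),\qquad E\big[\pi_A(U)(\sigma-U_i)\big]\ge0\quad(i\in A).$$

Define a second coupling by $P(T=A\mid U=u)=\pi_A(u)$. It has the required marginals, and $E[U_i\mid T=A]\le\sigma$ for $i\in A$. Given $T=A$, the density of $U$ on $(0,1)^N$ is

$$\varphi(u)=\frac{\pi_A(u)}{\nu(A)}\prod_{i=1}^N2u_i.$$

Here $\pi_A$ is log-concave, since its logarithm is an affine function minus a convex function.

Fix a nonempty $Q\subseteq A$, and consider the subsets of $(0,1)^N$

$$V_0=\Big\{u:\sum_{i\in Q}u_i\le2\sigma|Q|\Big\},\qquad V_1=\{v:v_i\ge1/2\text{ for all }i\in Q\}.$$

Markov's inequality gives $\int_{V_0}\varphi\ge1/2$. Put $\kappa=1/(8\sigma)\ge256$ and $\lambda=64/\kappa=512\sigma$. Then $\lambda\le1/4$ and $\kappa^\lambda\le4$.

Let $u\in V_0$, $v\in V_1$ and $z=(1-\lambda)u+\lambda v$. Every coordinate satisfies $z_i\ge u_i^{1-\lambda}v_i^\lambda$. At least half the indices in $Q$ have $u_i\le4\sigma$, and hence $v_i/u_i\ge\kappa$. For these indices,

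$$z_i\ge\lambda v_i\ge\lambda\kappa^{1-\lambda}\,u_i^{1-\lambda}v_i^\lambda\ge16\,u_i^{1-\lambda}v_i^\lambda.$$

Consequently $\varphi(z)\ge4^{|Q|}\varphi(u)^{1-\lambda}\varphi(v)^\lambda$. The Prékopa–Leindler inequality, applied to $4^{-|Q|}\varphi$, $\varphi\mathbf 1_{V_0}$ and $\varphi\mathbf 1_{V_1}$, gives

$$\Big(\int_{V_1}\varphi\Big)^\lambda\le2\cdot4^{-|Q|}\le2^{-|Q|}.$$

Thus $P(Q\subseteq J\mid T=A)\le\delta^{|Q|}$. This probability is zero if $Q\not\subseteq A$, so averaging over $A$ proves the lemma. $\square$

**Lemma 3.4** *Let $K=2^{18}$. No $2^j$-wise intersecting family of subsets of $[N]$ is $(KL_j(N))^{-3}$-spread.*

**Proof:** Let $T$ be $(Ky)^{-3}$-spread with $y\ge1$. Lemma 3.3 applies with $\sigma=3/(Ky)$ and $\delta=2^{-Ky/1536}$. Since $U_i^2$ is uniform, the vector defined by $U'_i=(1-U_i^2)^{1/2}$ has the same law as $U$. Using the lemma, couple $T$ to $U$ and a copy $T'$ to $U'$, and let $J,J'$ be the resulting sets.

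For each $i$, one of $U_i,U'_i$ is at least $1/2$. Hence $T\cap T'\subseteq J\cup J'$. If a nonempty $Q$ lies in $J\cup J'$, then $J$ or $J'$ contains $\lceil|Q|/2\rceil$ of its elements. Therefore

$$P(Q\subseteq T\cap T')\le2\cdot2^{|Q|-1}\delta^{|Q|/2}=(2\sqrt\delta)^{|Q|}.$$

Moreover,

$$2\sqrt\delta=2^{1-Ky/3072}\le2^{1-85y}\le(Ke^y)^{-3}.$$

So $T\cap T'$ is $(Ke^y)^{-3}$-spread.

Suppose that the lemma fails. Start from $y=L_j(N)$ and apply this step $j$ times, using $e^{L_t(N)}\ge L_{t-1}(N)$. We obtain a $(KN)^{-3}$-spread random intersection of $2^j$ members of the family. Its expected size is less than 1, so it is sometimes empty. This is a contradiction. $\square$

### 3.3 Planted Sets in Independent Noise

For the lower bound, we write sparse independent noise exactly as a mixture of planted product distributions. The families below iterate the block construction of spread intersecting families in [11]. Write $\mathrm{Ber}(u)$ for the law of a bit with mean $u$, which we call its *rate*.

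**Lemma 3.5** *Let $s\ge2$ be an integer and let $\epsilon=1/s$. Put*

$$n_0=1,\qquad n_t=n_{t-1}(2^{t+1}s^2)^{n_{t-1}},\qquad\epsilon_t=(1-2^{-t})\epsilon.$$

*For each $t\ge1$ there is a $t$-wise intersecting family $\mathcal A_t$ on $[n_t]$ such that every product distribution with all rates at least $\epsilon_t$ is a finite mixture of planted product distributions.*

**Proof:** Start with $\mathcal A_0=\{\emptyset\}$, for which every distribution is planted. Given $\mathcal A_{t-1}$, put $n=n_{t-1}$ and take $m=(2^{t+1}s^2)^n$ disjoint blocks of size $n$. A member of $\mathcal A_t$ consists of one whole block and a member of $\mathcal A_{t-1}$ in each other block.

These sets are nonempty. For $t\ge2$, consider $t$ of them, and look at the whole block of the first. In that block, each of the other $t-1$ sets contains a member of $\mathcal A_{t-1}$. By induction they share an element there, so $\mathcal A_t$ is $t$-wise intersecting.

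Let $\mathcal C_t$ be the cone of finite nonnegative combinations of product distributions planted for $\mathcal A_t$. Taking a bitwise OR with independent bits preserves $\mathcal C_t$. So it suffices to show that $\mu^{\otimes m}\in\mathcal C_t$, where $\mu=\mathrm{Ber}(\epsilon_t)^{\otimes n}$.

Put $\tau=2^{-t}\epsilon$. We can write

$$\mathrm{Ber}(\epsilon_t)=\tau\,\mathrm{Ber}(1-\epsilon/2)+(1-\tau)\,\mathrm{Ber}(\epsilon'),\qquad\epsilon_{t-1}=\epsilon_t-\tau\le\epsilon'\le\epsilon_t.$$

Expanding the $n$-th power gives $\mu=\phi+\psi$, where $\phi=\tau^n\,\mathrm{Ber}(1-\epsilon/2)^{\otimes n}$. The measure $\psi$ has mass at most 1, and it is a nonnegative combination of products with all rates at least $\epsilon_{t-1}$. By induction, both $\phi$ and $\psi$ lie in $\mathcal C_{t-1}$.

Now expand $(\phi+\psi)^{\otimes m}$. Every term with at least two factors $\phi$ lies in $\mathcal C_t$, since one such factor supplies the whole block. The remaining terms add up to

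$$\sum_{b=1}^m\psi^{\otimes(b-1)}\otimes\big(\phi+\psi/m\big)\otimes\psi^{\otimes(m-b)}.$$

It is therefore enough to express $\phi+\psi/m$ as a nonnegative combination of the $2^n$ products with rates in $\{1-\epsilon,1\}$. For $u\in[0,1]$,

$$\mathrm{Ber}(u)=s(1-u)\,\mathrm{Ber}(1-\epsilon)+\big(1-s(1-u)\big)\,\mathrm{Ber}(1).$$

Both coefficients have absolute value at most $s$, and both equal $1/2$ when $u=1-\epsilon/2$. So every coefficient of $\phi+\psi/m$ is at least $(\tau/2)^n-s^n/m=0$. $\square$

**Proof of Theorem 3.1:** (i) The upper bound is Theorem 2.1. For the lower bound, let $n=\lfloor N/2\rfloor$ and $\epsilon=1/n$, and let $\mathcal A$ consist of the singletons. Let $\bar P$ be the uniform mixture of the point masses at the unit vectors, and let $P_0=\mathrm{Ber}(1/n)^{\otimes n}$. Then $P_0\ge\bar P/e$. Lemma 2.2 with $r=1$ gives $\Lambda_{\rm ind}\ge n/(4e)\ge N/33$.

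(ii) The family $\mathcal T$ is $2^j$-wise intersecting. Lemmas 3.4 and 3.1 give the upper bound with $C_0=72K^6$.

For the lower bound, apply Lemmas 3.5 and 2.2 with $P_0=\bar P=\mathrm{Ber}(1/s)^{\otimes n_r}$. They give

$$\Lambda_{\rm ind}(N,k)\ge s/4\qquad\text{whenever }2n_r\le N.\tag{3}$$

We have $n_1=4s^2\ge16$, and $n_{t-1}\ge2^ts^2$ for $t\ge2$. Hence $n_t\le n_{t-1}(2n_{t-1})^{n_{t-1}}$ for $t\ge2$. Since $2\ln n+2n\ln(2n)\le n^2$ for $n\ge16$, it follows that $n_t^2\le\exp(n_{t-1}^2)$.

Put $v=L_{r-1}(N)^{1/4}$. If $v<4$, the bound $\Lambda_{\rm ind}\ge1$ suffices. Otherwise take $s=\lfloor v/2\rfloor\ge\max\{2,v/3\}$. Then $n_1^2\le L_{r-1}(N)$, and by induction $n_t^2\le L_{r-t}(N)$ for $t\le r$. In particular $2n_r\le N$, and (3) gives $\Lambda_{\rm ind}\ge v/12$.

(iii) Here $r=2$ and $2n_2=(8s^2)^{4s^2+1}$. So (3) applies with $s$ of order $\sqrt{\ln N/\ln\ln N}$.

For the upper bound we use the theorem of Frankston, Kahn, Narayanan and Park [6] in the following form. There is an absolute constant $K'$ such that, if a family on $[N]$ is $(K'\ln N)^{-1}$-spread, then a $\frac12$-random set contains a member with probability greater than $1/2$. In that case some set and its complement both contain members, so the family is not pairwise intersecting. Hence $\mathcal T$ is not $(K'\ln N)^{-1}$-spread, and Lemma 3.1 applies. $\square$

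## 4 Comparison With Other Fusers

The fusers above do not need the accurate sensors to form a majority. The next example shows that fixed linear combinations and fixed weighted medians have no guarantee of the same kind, even for independent sensors and large $k$.

**Example 4.1:** Let $k\ge2$, and identify the sensors with the points of the $k$-dimensional projective space over $\mathbb F_p$. Number the hyperplanes $H_1,\dots,H_N$, and let $\mathcal X=[N]$. At input $x$, the sensors in $H_x$ output $x$, and the others output independent uniform values in $[-1,0]$. Then $R=0$ is a $k$-point envelope, so the fuser of Theorem 2.1 has zero error.

Every sensor is noisy at some input. A linear fuser with zero error would therefore need all its coefficients to vanish, which is impossible since $x\ge1$. Under any probability weights on the sensors, some hyperplane has weight less than $1/p\le1/2$. At the corresponding input, the weighted median lies in $[-1,0]$. Thus neither type of fuser comes within a finite factor of $R$. $\square$

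Blind projective fusers also have the isolation property of [16], which means that their class contains each single sensor. To obtain $Y^{(i)}$, take $\mathcal G=\{\{i\}\}$ and call a set heavy when it contains $i$.

## 5 Sample-Based Blind Fusers

Suppose that the distributions and the envelopes are unknown, but that we have an iid sample $(X_1,Y_1),\dots,(X_l,Y_l)$. Write $I(f)=\int\mathcal E(x,f)\,dP_X$ for the expected error. As $\mathcal G$ and $\mathcal H$ vary, Definition 2.2 produces a finite class $\mathcal F_N$ that does not depend on the sensor distributions. Let $\hat f_l$ minimize $\sum_{t\le l}\|f(Y_t)-X_t\|^2$ over $\mathcal F_N$.

By the strong law of large numbers for nonnegative variables, each of the finitely many empirical mean errors converges almost surely to its expectation, which may be infinite. So, with probability 1, we have $I(\hat f_l)=\min_{f\in\mathcal F_N}I(f)$ for all large $l$. For such $l$, the fuser $\hat f_l$ is at least as good as every single sensor, and

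$$I(\hat f_l)\le18N^{1/\lfloor k/2\rfloor}\int R\,dP_X$$

holds simultaneously for all $k\ge2$ and all measurable $k$-point envelopes $R$. For independent sensors, the factor can be replaced by the upper bounds of Theorem 3.1.

## 6 Conclusions

The lower envelope gives no general guarantee for a fuser that does not know the input, but the 2-point envelope does. Under quadratic cost, the price of a $k$-point envelope with $k\ge2$ is of exact order $N^{1/\lfloor k/2\rfloor}$. Independence first changes this order at $k=4$, where the price becomes polylogarithmic. No fixed $k$ makes the price bounded.

The independent case is not completely settled. For $k=4,5$, the exponent of $\log N$ lies between $1/2$ and $2$. For $k\ge6$, the lower bound has $\lfloor k/2\rfloor-1$ logarithms and the upper bound has $\lfloor\log_2k\rfloor-1$. We have not optimized the constants, and we make no claim that the fusers can be computed efficiently.
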